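# The Euler error in minimax control problems: its limit, its sign and its growth with the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the value $V$ of a minimax control problem with the value $V^h$ of its Euler discretization with step $h$. The dynamics are linear with Lipschitz coefficients, the control set is compact and convex, and the cost is convex, Lipschitz and $C^1$. We prove that $(V^h-V)/h$ always converges, and we identify the limit.

For constant coefficients we prove two further results. First, on bounded sublevel sets of the cost and for small $hT$, where $T$ is the horizon, the usual error bound $O(he^{\|A\|T})$ can be replaced by $O(hT)$ for every state matrix $A$. The upper bound for $V^h$ then requires moving the initial state by $O(hT)$, and some displacement is unavoidable. Second, if some optimal control does not attain its peak at the final time, then $V^h\ge V$ up to an exponentially small term.

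*Keywords:* Minimax control problems, Euler scheme, Asymptotic error, Long horizons

## 1. Introduction

We consider the problem of steering a linear system so that the maximum over $[0,T]$ of a convex function of the state is as small as possible (see [1], [2] and [3] for problems with this kind of cost). Gianatti, Aragone, Lotito and Parente [4] solve its Euler discretization by a descent method. They justify the discretization with the estimate $|V^h-V|=O(\sqrt h)$ of Di Marco and González [5]. Their Table 1 shows much more: on all six meshes $V^h$ lies above $V$, and the difference is $h/2$ to four decimals. We ask how much of this behaviour belongs to the example, and how much to the problem.

Asymptotic proportionality to $h$ holds under the assumptions of [4] alone, with no uniqueness or regularity of optimal controls (Theorem 3.1). The sign comes from time invariance and from the peak being attained before the final time (Theorem 4.2). The mechanism behind the sign is an averaging procedure which turns discrete trajectories into exact ones, and conversely. It also removes the Gronwall factor from the error estimate, for any constant coefficients and even for unstable systems (Theorem 4.1 and Corollary 4.1).

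In this setting a bound $O(h)$, with a constant exponential in $T$, is routine. First order estimates are also known for state constrained problems under coercivity and regularity conditions ([6]), and for dynamic programming schemes with accumulated cost ([7], [8]). The leading error term is identified in [9] for twice differentiable Hamiltonians, an assumption which generally fails here. Our formula for the limit, and the outline of its proof, follow Gol'shtein's theorem on perturbed convex programs ([10], [11]). The new point is that discretization acts as such a perturbation, although the controls are only measurable and converge only weakly.

For infinite horizons, it is known that convex sets which are controlled invariant for the Euler scheme are so for the exact system ([12]), and that the Euler system overestimates peak gains ([13]). Our averaging is related to the Poisson weights used in product formulas for semigroups ([14]). Error estimates for viability kernels have been derived from shadowing properties ([15]). We assume no such property. To our knowledge, the limit theorem and the finite horizon estimates below are new.

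## 2. Continuous-Time Problem

### 2.1. Main Assumptions

Let $U\subset\mathbb R^m$ be nonempty, compact and convex, and let $\mathcal U$ be the set of measurable functions $u:[0,T]\to U$. The trajectory $y_u$ solves

$$\dot y=g(t,y,u):=A(t)y+B(t)u+C(t),\qquad y(0)=x\in\mathbb R^r. \tag{2.1}$$

The cost and the value are

$$J(u):=\max_{t\in[0,T]}f(y_u(t)),\qquad V:=\min_{u\in\mathcal U}J(u).$$

Throughout the paper we make the assumptions of [4]:

**(H1)** $A$, $B$ and $C$ are Lipschitz continuous.

**(H2)** $f$ is convex, continuously differentiable and Lipschitz with constant $L$.

**Remark 2.1.** The set $\mathcal U$ is weakly compact in $L^2$, and $u\mapsto y_u$ takes weakly convergent sequences to uniformly convergent ones. Hence the set $\mathcal S$ of optimal controls is nonempty.

### 2.2. Optimality Conditions

Let $C_u:=\arg\max_t f(y_u(t))$ be the set of critical times of $u$. Let $S_{ts}$ be the transition matrix of $A$, and put $z_v(t):=\int_0^tS_{ts}B(s)v(s)\,ds$.

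A *multiplier* is a probability measure $\mu$ on $[0,T]$ such that

$$\int f(y_w)\,d\mu\ge V\qquad\text{for all } w\in\mathcal U .$$

The set $\mathcal M$ of multipliers is weak\* compact. We use Sion's theorem [16] in the following form: for a separately continuous convex–concave function on a product of convex sets, one of them compact, infimum and supremum can be exchanged.

**Proposition 2.1.** *The set $\mathcal M$ is nonempty. Given $u\in\mathcal S$, a probability measure $\mu$ belongs to $\mathcal M$ if and only if it is supported in $C_u$ and*

$$\int\langle\nabla f(y_u),z_{w-u}\rangle\,d\mu\ge0\qquad\text{for all } w\in\mathcal U. \tag{2.2}$$

*Proof.* The first assertion is Sion's theorem for $(w,\mu)\mapsto\int f(y_w)\,d\mu$. Next, $\int f(y_u)\,d\mu\le V$, with equality exactly when $\mu$ is supported in $C_u$. In that case $\mu\in\mathcal M$ means that $u$ minimizes the convex function $w\mapsto\int f(y_w)\,d\mu$, which is equivalent to (2.2). □

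## 3. The Discrete-Time Problem

### 3.1. Description and Local Error

Let $h=T/N$ and $t_n=nh$. Let $\mathcal U^h\subset\mathcal U$ consist of the controls with a constant value $u^n$ on each cell $[t_n,t_{n+1})$. The Euler trajectory and the discrete value are

$$y_u^{n+1}=y_u^n+hg(t_n,y_u^n,u^n),\quad y_u^0=x,\qquad V^h:=\min_{u\in\mathcal U^h}\ \max_{0\le n\le N}f(y_u^n).$$

We write $Y_u^h$ for the piecewise linear interpolant of $(y_u^n)$. By convexity, $\max_nf(y^n_u)=\max_tf(Y_u^h(t))$. We write $P_h$ for the operator which replaces a function by its mean on each cell. It maps $\mathcal U$ into $\mathcal U^h$, and $P_hF\to F$ in $L^1$ for every $F\in L^1$.

For $u\in\mathcal U$, define $e_u$ by

$$\dot e_u=Ae_u-\tfrac12G_u,\quad e_u(0)=0,\qquad G_u:=A\dot y_u+\dot Ay_u+\dot Bu+\dot C. \tag{3.1}$$

The map $u\mapsto G_u$ is affine and bounded in $L^2$. So $u\mapsto e_u$ also takes weakly convergent sequences to uniformly convergent ones.

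**Lemma 3.1.** *As $h\to0$,*

$$\sup_{u\in\mathcal U^h}\|Y_u^h-y_u-he_u\|_\infty=o(h). \tag{3.2}$$

*Moreover, fix $u,w\in\mathcal U$ and $\tau\ge0$, and put $v=\tau(w-u)$. Then $w_h:=P_h(u+hv)$ belongs to $\mathcal U^h$ for small $h$, and*

$$\max_n\big|y^n_{w_h}-(y_u+hz_v+he_u)(t_n)\big|=o(h). \tag{3.3}$$

*Proof.* The estimates leading to (3.2) are uniform in $u\in\mathcal U^h$. Write $Y=Y_u^h$, and let $\bar t=t_n$ for $t\in[t_n,t_{n+1})$. Both $Y$ and $\dot Y$ are bounded. The defect $\rho:=g(t,Y,u)-\dot Y$ equals

$$(t-\bar t)A(t)\dot Y+(A(t)-A(\bar t))Y(\bar t)+(B(t)-B(\bar t))u+C(t)-C(\bar t).$$

Thus $\rho=O(h)$, and Gronwall's lemma shows that $Y-y_u$ and $\dot Y-\dot y_u$ are $O(h)$.

Every Lipschitz function $F$ satisfies

$$\|F-F(\bar t)-(t-\bar t)P_h\dot F\|_{L^1}\le h\|\dot F-P_h\dot F\|_{L^1}=o(h).$$

Therefore $\|\rho-(t-\bar t)G^h\|_{L^1}=o(h)$, where

$$G^h:=A(\bar t)\dot Y+(P_h\dot A)Y(\bar t)+(P_h\dot B)u+P_h\dot C.$$

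The function $G^h$ is bounded and constant on each cell, and $\|G^h-G_u\|_{L^1}=o(1)$. Since $t-\bar t$ has mean $h/2$ on each cell,

$$\int_0^t\rho=\frac h2\int_0^tG_u+o(h)\qquad\text{uniformly in } t.$$

So $\xi:=Y-y_u-he_u$ satisfies $\xi(t)=\int_0^tA\xi+o(h)$, and Gronwall's lemma gives (3.2).

For (3.3), note that $u_h:=u+hv$ belongs to $\mathcal U$ when $h\tau\le1$. The function $w_h-u_h$ has mean zero on each cell, and $s\mapsto S_{t_ns}B(s)$ is Lipschitz uniformly in $n$ and $h$. Hence

$$y_{w_h}(t_n)-y_{u_h}(t_n)=O\big(h\|w_h-u_h\|_{L^1}\big)=o(h).$$

Finally, $y_{u_h}=y_u+hz_v$ and $e_{w_h}\to e_u$ uniformly, so (3.3) follows from (3.2). □

### 3.2. Expansion of the Value

Define

$$\Phi(u,\mu):=\int\langle\nabla f(y_u),e_u\rangle\,d\mu,\qquad\kappa:=\inf_{u\in\mathcal S}\ \max_{\mu\in\mathcal M}\Phi(u,\mu). \tag{3.4}$$

Let $u^h$ be any discrete optimal control. Let $\mu^h$ be any discrete multiplier, that is, a probability measure on the grid with $\int f(Y_w^h)\,d\mu^h\ge V^h$ for all $w\in\mathcal U^h$. One exists by Sion's theorem.

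**Theorem 3.1.** *Under (H1)–(H2), the following hold as $h\to0$.*

*(i) $V^h=V+\kappa h+o(h)$.*

*(ii) Every weak cluster point of $(u^h)$ is optimal and attains the infimum in (3.4).*

*(iii) $\int f(y_{u^h})\,d\mu^h=V+o(h)$.*

*Proof.* Fix $u\in\mathcal S$, and let $v$ belong to the convex cone $\mathcal C=\{\tau(w-u):\tau\ge0,\ w\in\mathcal U\}$. By (3.3),

$$\begin{aligned}V^h&\le\max_{t\in[0,T]}\big\{f(y_u)+h\langle\nabla f(y_u),e_u+z_v\rangle\big\}+o(h)\\&=V+h\max_{t\in C_u}\langle\nabla f(y_u),e_u+z_v\rangle+o(h).\end{aligned}$$

Write the last maximum as a maximum over probability measures $\mu$ on $C_u$. Take the infimum over $v\in\mathcal C$ and exchange the two operations by Sion's theorem. By Proposition 2.1, the inner infimum is $\Phi(u,\mu)$ if $\mu\in\mathcal M$, and $-\infty$ otherwise. Since $u\in\mathcal S$ was arbitrary,

$$\limsup_{h\to0}\,(V^h-V)/h\le\kappa. \tag{3.5}$$

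Now take any sequence of steps along which $u^h\rightharpoonup\bar u$. By (3.2), $J(u^h)=V^h+O(h)$, so (3.5) gives $\bar u\in\mathcal S$. For $\mu\in\mathcal M$, convexity and (3.2) yield

$$\begin{aligned}V^h\ge\int f(Y^h_{u^h})\,d\mu&\ge\int f(y_{u^h})\,d\mu+\int\langle\nabla f(y_{u^h}),Y^h_{u^h}-y_{u^h}\rangle\,d\mu\\&\ge V+h\Phi(\bar u,\mu)+o(h).\end{aligned}$$

Along this sequence, therefore,

$$\liminf\,(V^h-V)/h\ge\max_{\mu\in\mathcal M}\Phi(\bar u,\mu)\ge\kappa.$$

Together with (3.5) and weak compactness, this proves (i) and (ii).

For (iii), pass to a further subsequence along which $\mu^h\to\bar\mu$ weak\*. For $w\in\mathcal U$, the definition of $\mu^h$ and (3.3) with $v=0$ give

$$V^h\le\int f(Y^h_{P_hw})\,d\mu^h=\int f(y_w)\,d\mu^h+h\Phi(w,\bar\mu)+o(h). \tag{3.6}$$

Letting $h\to0$, we find $\bar\mu\in\mathcal M$, so $\Phi(\bar u,\bar\mu)\le\kappa$ by (ii). Taking $w=\bar u$ in (3.6) and using (i), we get $\Phi(\bar u,\bar\mu)\ge\kappa$. Since $\int f(Y^h_{u^h})\,d\mu^h=V^h$, (3.2) gives

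$$\int f(y_{u^h})\,d\mu^h=V^h-h\Phi(\bar u,\bar\mu)+o(h)=V+o(h).$$

Every sequence of steps has such a subsequence, which proves (iii). □

**Remark 3.1.** By (i), Richardson extrapolation is always valid: $2V^{h/2}-V^h=V+o(h)$. By (iii), one mesh gives the same accuracy. It suffices to integrate (2.1) accurately with the computed control, and to average the cost with the discrete multiplier.

## 4. The Autonomous Case

In this section we add the assumption

**(H3)** $A$, $B$ and $C$ are constant.

We write $g(y,v)=Ay+Bv+C$ and $a=\|A\|$. A *process* on $[0,\tau]$ is a pair $(Z,W)$ in which $W$ is a measurable $U$-valued function and $\dot Z=g(Z,W)$. Its initial state is arbitrary.

### 4.1. Exchanging Discrete and Exact Trajectories

The following lemma says that one Euler step can be carried along an entire process by taking convex combinations.

**Lemma 4.1.** *Let $(Z,W)$ be a process on $[0,\tau]$, and let $(z,v)\in\mathbb R^r\times U$ satisfy $z+hg(z,v)=Z(0)$. Then*

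$$(\tilde Z,\tilde W)(t):=e^{-t/h}(z,v)+\frac1h\int_0^te^{-(t-s)/h}(Z,W)(s)\,ds \tag{4.1}$$

*is a process on $[0,\tau]$, and*

$$\tilde Z(t)+hg(\tilde Z(t),\tilde W(t))=Z(t)\qquad\text{for all } t\in[0,\tau]. \tag{4.2}$$

*Proof.* The weights in (4.1) are nonnegative with total mass one, so $\tilde W(t)\in U$. We have $h\dot{\tilde Z}=Z-\tilde Z$ and $h\dot{\tilde W}=W-\tilde W$. As $g$ is affine,

$$h\tfrac d{dt}g(\tilde Z,\tilde W)=g(Z,W)-g(\tilde Z,\tilde W).$$

Hence $\Delta:=Z-\tilde Z-hg(\tilde Z,\tilde W)$ satisfies $h\dot\Delta=-\Delta$ and $\Delta(0)=0$. This proves (4.2), and then $\dot{\tilde Z}=(Z-\tilde Z)/h=g(\tilde Z,\tilde W)$. □

**Theorem 4.1.** *Assume (H3). Let $K\subset\mathbb R^r$ be closed and convex, and let $M$ satisfy $|Ag(y,v)|\le M$ on $K\times U$. Suppose that $2ah+a^2hT<2$, and set*

$$\delta:=\frac{MhT}{2-2ah-a^2hT}. \tag{4.3}$$

*(i) If an Euler trajectory $(y^n)_{n=0}^N$ starts at $x$ and lies in $K$, there is $\hat u\in\mathcal U$ whose exact trajectory from $x$ satisfies*

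$$\operatorname{dist}(y_{\hat u}(t),K)\le\delta\exp\Big(-\frac{(T-h-t)_+^2}{2hT}\Big),\qquad t\in[0,T].$$

*(ii) If an exact trajectory $y_u$ starts at $x$ and lies in $K$, there is an Euler trajectory $(y^n)_{n=0}^N$, with controls in $U$, such that*

$$|y^0-x|\le\delta,\qquad y^N=y_u(T),\qquad\operatorname{dist}(y^n,K)\le\delta\quad\text{for all } n.$$

*Proof.* We use that $\operatorname{dist}(\cdot,K)$ is convex and that

$$|Ag(z,v)|\le M+a^2\operatorname{dist}(z,K),\qquad z\in\mathbb R^r,\ v\in U. \tag{4.4}$$

In each part we construct processes $(Z_n,W_n)$, $n=N,\dots,0$. We write $d_n$ for the maximum of $\operatorname{dist}(Z_n,K)$ over the domain of $Z_n$, and $d=\max_nd_n$. In both parts $d_N=0$.

(i) Let $(u^n)$ be the controls of the given Euler trajectory. The process $(Z_n,W_n)$ will be defined on $[0,T-t_n]$, with $Z_n(0)=y^n$. For $n=N$ this interval is a point.

Given $(Z_{n+1},W_{n+1})$, put $s_n=T-t_{n+1}$. On $[0,s_n]$, define $(Z_n,W_n)$ by Lemma 4.1 with $(z,v)=(y^n,u^n)$. On the last cell $[s_n,s_n+h]$, keep $W_n$ constant and continue $Z_n$ by the exact dynamics. Finally, set $\hat u=W_0$, so that $y_{\hat u}=Z_0$.

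For $t\in[0,s_n]$, (4.1) and $y^n\in K$ give

$$\operatorname{dist}(Z_n(t),K)\le\frac1h\int_0^te^{-(t-s)/h}\operatorname{dist}(Z_{n+1}(s),K)\,ds\le d_{n+1}. \tag{4.5}$$

On the last cell, $\ddot Z_n=Ag(Z_n,W_n)$. Taylor's formula, (4.2) and (4.4) show that, for $0\le s\le h$,

$$\Big|Z_n(s_n+s)-\Big(1-\frac sh\Big)Z_n(s_n)-\frac shZ_{n+1}(s_n)\Big|\le\frac{h^2}2(M+a^2d).$$

Thus $d_n\le d_{n+1}+\frac{h^2}2(M+a^2d)$. Summing over $n$ gives $d\le\frac{hT}2(M+a^2d)$, and so $d\le\delta$.

To obtain the exponential factor, take $\lambda\ge0$, put $\beta=(e^{\lambda h}-1)/h\ge\lambda$, and define

$$b_n(t):=\delta\exp(\beta t-\lambda s_n),\qquad 0\le n\le N-1.$$

We claim that $\operatorname{dist}(Z_n(t),K)\le b_n(t)$. For $t\ge s_n$ this holds because $b_n(t)\ge\delta$, which settles the case $n=N-1$. For $n<N-1$ and $t\le s_n$, it follows by backward induction from (4.5) and

$$\frac1h\int_0^te^{-(t-s)/h}b_{n+1}(s)\,ds\le\frac{e^{\lambda h}}{1+\beta h}\,b_n(t)=b_n(t).$$

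For $0<t<s_0=T-h$, choose $e^{\lambda h}=s_0/t$. Using $-\log(1-q)\ge q+q^2/2$ with $q=1-t/s_0$, we get

$$\beta t-\lambda s_0=-\frac1h\Big(s_0\log\frac{s_0}t-s_0+t\Big)\le-\frac{(s_0-t)^2}{2hT}.$$

This proves (i), since the remaining values of $t$ are covered by $d\le\delta$ and $Z_0(0)=x\in K$.

(ii) Now $(Z_n,W_n)$ will be defined on $[0,t_n]$, starting from $(Z_N,W_N)=(y_u,u)$. Given $(Z_{n+1},W_{n+1})$, let

$$v=\frac1h\int_0^hW_{n+1}(s)\,ds\in U,$$

and let $z$ solve $z+hg(z,v)=Z_{n+1}(h)$. This is possible because $ah<1$. Define $(Z_n,W_n)$ by applying Lemma 4.1 to $(z,v)$ and the shifted process $(Z_{n+1},W_{n+1})(\cdot+h)$. By (4.2),

$$Z_n(t)+hg(Z_n(t),W_n(t))=Z_{n+1}(t+h),\qquad 0\le t\le t_n.$$

Taking $t=t_n$, we see that $y^n:=Z_n(t_n)$ is an Euler trajectory with controls $W_n(t_n)$, and that $y^N=y_u(T)$.

The choice of $v$ gives

$$\begin{aligned}(I+hA)\big(z-Z_{n+1}(0)\big)&=Z_{n+1}(h)-Z_{n+1}(0)-hg(Z_{n+1}(0),v)\\&=\int_0^h(h-s)A\dot Z_{n+1}(s)\,ds.\end{aligned}$$

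Since $Z_n(0)=z$, it follows from (4.4) that

$$|Z_n(0)-Z_{n+1}(0)|\le\gamma:=\frac{h^2(M+a^2d)}{2(1-ah)}.$$

Each value of $Z_n$ is an average of $z$ and of values of $Z_{n+1}$, so $d_n\le d_{n+1}+\gamma$. Hence $d\le N\gamma$, which rearranges to $d\le\delta$. Substituting this into $\gamma$ gives $N\gamma\le\delta$. Therefore $|y^0-x|=|Z_0(0)-Z_N(0)|\le\delta$. □

We now display the dependence of the values on the initial state. Let $\underline V^h(x)$ be the value obtained with the implicit scheme $y^{n+1}=y^n+hg(y^{n+1},u^n)$.

**Corollary 4.1.** *Assume (H2)–(H3). Suppose that $|Ag(y,v)|\le M$ whenever $f(y)\le c$ and $v\in U$, and that $2ah+a^2hT<2$. Let $\delta$ be given by (4.3).*

*(i) If $V^h(x)\le c$, then $V(x)\le V^h(x)+L\delta$.*

*(ii) If $V(x)\le c$, then $V^h(x')\le V(x)+L\delta$ for some $x'$ with $|x'-x|\le\delta$.*

*(iii) If $V(x)\le c$, then $\underline V^h(x)\le V(x)+L\delta$.*

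*Proof.* For (i) and (ii), apply the corresponding part of Theorem 4.1 to an optimal trajectory, with $K=\{f\le V^h(x)\}$ and $K=\{f\le V(x)\}$ respectively.

For (iii), apply Theorem 4.1(ii) to the time reversal of an optimal trajectory. Its dynamics are $-g$, with the same $a$ and $M$. We obtain an Euler trajectory of $-g$ which ends at $x$. Read backwards, it is an implicit Euler trajectory of $g$ which starts at $x$. □

**Remark 4.1.** If $\{f\le c\}$ is bounded, $M$ can be chosen independently of $T$ and $h$, and then $\delta\sim MhT/2$ as $hT\to0$. When both values are at most $c$, parts (i) and (iii) give the enclosure

$$\underline V^h(x)-L\delta\le V(x)\le V^h(x)+L\delta.$$

A control achieving the upper bound is $\hat u$, which is obtained from the discrete optimal control by the averaging (4.1).

### 4.2. The Sign of the Error

**Theorem 4.2.** *Assume (H2)–(H3), and suppose that some optimal control has its last critical time at $t^*<T$. Then there is a constant $c_1$ such that, for all small $h$,*

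$$V^h\ge V-c_1h\exp\Big(-\frac{(T-t^*)^2}{2hT}\Big).$$

*In particular, $\kappa\ge0$.*

*Proof.* Let $K$ be the convex hull of an optimal Euler trajectory. Then $f\le V^h$ on $K$. These sets are bounded uniformly in $h$, so we can take $\delta=O(h)$ in Theorem 4.1(i). By Proposition 2.1, there is a multiplier $\mu$ supported in $[0,t^*]$. For $h<T-t^*$,

$$V\le\int f(y_{\hat u})\,d\mu\le V^h+L\delta\exp\Big(-\frac{(T-h-t^*)^2}{2hT}\Big).$$

It remains to use $(T-h-t^*)^2\ge(T-t^*)^2-2hT$. □

We can also describe how the error is distributed in time. Fix $u\in\mathcal S$ and $\mu\in\mathcal M$, write $y=y_u$, and put

$$p(t):=\int_{(t,T]}e^{A^\top(s-t)}\nabla f(y(s))\,d\mu(s),\qquad k(t):=-\langle p(t),A\dot y(t)\rangle.$$

By (3.1) and Fubini's theorem,

$$\Phi(u,\mu)=\frac12\int_0^Tk(t)\,dt. \tag{4.6}$$

**Proposition 4.1.** *Assume (H2)–(H3). Let $\sigma\ge0$ be such that $f-\frac\sigma2|\cdot|^2$ is convex on a convex set containing the trajectory $y$, and put $\omega(t):=\min_{v\in U}|g(y(t),v)|$. Then $-dk\ge\sigma\omega^2\mu$ in the sense of distributions on $(0,T)$. In particular, $k$ coincides almost everywhere with a nonincreasing function.*

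*Proof.* The function $p$ has bounded variation, and $dp=-A^\top p\,dt-\nabla f(y)\,d\mu$. Condition (2.2) says that $u(t)$ minimizes $\langle p(t),B\,\cdot\,\rangle$ over $U$ for almost every $t$. On compact subsets of $(0,T)$, and for small $s$ of either sign,

$$d\langle p(t),y(t+s)-y(t)\rangle=c_s\,dt+m_s\,d\mu,$$

where

$$c_s(t):=\langle p(t),B(u(t+s)-u(t))\rangle\ge0,\qquad m_s(t):=-\langle\nabla f(y(t)),y(t+s)-y(t)\rangle.$$

On the support of $\mu$ we have $f(y(t+s))\le V=f(y(t))$, so $m_s(t)\ge\frac\sigma2|y(t+s)-y(t)|^2$ there.

For $s>0$, set $k_s(t):=-s^{-2}\langle p(t),y(t+s)-2y(t)+y(t-s)\rangle$. For $0\le\phi\in C_c^\infty(0,T)$ and small $s$,

$$\int\dot\phi\,k_s\,dt=\frac1{s^2}\int\phi\,(c_s+c_{-s})\,dt+\frac1{s^2}\int\phi\,(m_s+m_{-s})\,d\mu. \tag{4.7}$$

The left side also equals

$$s^{-2}\int\big\langle(\dot\phi p)(t+s)-(\dot\phi p)(t),\,y(t+s)-y(t)\big\rangle\,dt.$$

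This stays bounded as $s\to0$, because $\dot\phi p$ has bounded variation and $y$ is Lipschitz. All terms on the right of (4.7) are nonnegative, so $c_{\pm s}=O(s^2)$ in $L^1_{\rm loc}(0,T)$. Consequently

$$k_s(t)=-\frac1{s^2}\int_0^s\Big(\big\langle p(t),A(y(t+\tau)-y(t-\tau))\big\rangle+c_\tau(t)-c_{-\tau}(t)\Big)\,d\tau$$

converges to $k$ in $L^1_{\rm loc}(0,T)$.

Since $U$ is convex, $\liminf_{s\to0}|y(t+s)-y(t)|/|s|\ge\omega(t)$. Fatou's lemma in (4.7) now gives $\int\dot\phi\,k\,dt\ge\sigma\int\phi\,\omega^2\,d\mu$. □

**Corollary 4.2.** *In addition to the assumptions of Theorem 4.2, suppose that $f$ is strongly convex on bounded sets and that $V>f(x)$. Suppose also that $0\notin g(y_u(t),U)$ for every $u\in\mathcal S$ and $t\in C_u$. Then $\kappa>0$, so the Euler scheme overestimates $V$ and has order exactly one.*

*Proof.* Every multiplier is supported in $(0,t^*]$, so $k=0$ on $(t^*,T)$. By Proposition 4.1 and (4.6),

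$$\Phi(u,\mu)\ge\frac\sigma2\int t\,\omega(t)^2\,d\mu(t)>0$$

for all $u\in\mathcal S$ and $\mu\in\mathcal M$. The infimum in (3.4) is attained by Theorem 3.1(ii). □

## 5. Examples

**Example 5.1 (The test problem of [4]).** Here $\dot y_1=y_2$, $\dot y_2=u$, $|u|\le1$, $x=(2,2)$, $T=6$ and $f=y_1+y_2$. The optimal control $u\equiv-1$ has the single critical time $t^*=1$, so the only multiplier is the unit mass at $1$. Every optimal control equals $-1$ on $(0,1)$. On that interval $p(t)=(1,2-t)$ and $A\dot y=(-1,0)$. Thus $k=1$ on $(0,1)$ and $k=0$ afterwards. Formula (4.6) gives $\kappa=1/2$, as observed in Table 1 of [4].

**Example 5.2 (The remainder $o(h)$ cannot be improved).** Keep the same dynamics, with $U=\{-1\}$, $x=(0,1)$ and $T=2$. Let $\varphi$ be smooth and even, with $\varphi(0)=0$, $\varphi>0$ elsewhere, and $|\varphi''|\le1$. Put

$$f(y)=y_1+\tfrac12y_2^2-\varphi(y_2)\qquad\text{for } |y_2|\le2,$$

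and extend it to a smooth convex Lipschitz function. Then

$$f(y(t))=\tfrac12-\varphi(t-1),\qquad f(y^n)=\tfrac12-\varphi(t_n-1)+\tfrac h2t_n.$$

Hence $V=\kappa=1/2$, and

$$V^h-V-\kappa h=\max_n\Big\{\tfrac h2(t_n-1)-\varphi(t_n-1)\Big\}.$$

Given any positive function $\varepsilon(h)\to0$, let $s_h=4\varepsilon(h)+h$. For each $s>0$, only finitely many steps $h=2/N$ satisfy $s_h\ge s$. We can therefore choose $\varphi$ so flat that $\varphi(s)\le hs/4$ whenever $0\le s\le s_h$. A grid point with $t_n-1\in[s_h-h,s_h]$ then gives

$$V^h-V-\kappa h\ge h\,\varepsilon(h)\qquad\text{for all small } h.$$

**Example 5.3 (Sharpness of Corollary 4.1).** Let $f(y)=|y|$ for $|y|\ge1$ and $f(y)=(1+|y|^2)/2$ otherwise. Then $L=1$, and we take $c=1$. We identify $\mathbb R^2$ with $\mathbb C$. All asymptotics refer to $hT\to0$, and $T$ may tend to infinity.

(a) *The constant in part (i) is sharp.* For $\dot y=y$ and $x=(1+h)^{-N}$, we have $a=M=1$, $V^h=1$ and $V=e^T(1+h)^{-N}$. So $V-V^h\sim hT/2\sim\delta$.

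(b) *Part (ii) is sharp up to a factor two.* For $\dot y=iy$ and $x=1$, we have $a=M=V=1$. If $|x'-x|\le\varepsilon$ and $V^h(x')\le1+\varepsilon$, then $(1-\varepsilon)(1+h^2)^{N/2}\le1+\varepsilon$. This forces $\varepsilon\ge(\frac14+o(1))hT$.

(c) *The initial state must be moved in part (ii).* Let $\dot y=(1+i)y+u$, with $|u|\le1$ and $x=1$. The control $u=-e^{it}$ shows that $V=1$. Every Euler trajectory satisfies $|y^{n+1}|\ge q|y^n|-h$, where $q=|1+h+ih|$. With $R=h/(q-1)=1-h/2+O(h^2)$, we obtain

$$V^h(x)\ge R+(1-R)q^N\ge\big(\tfrac12+o(1)\big)he^T.$$

(d) *Time invariance is needed.* Let $\dot y=y+e^{-t}$ and $x=-h/(1+h-e^{-h})$. The Euler trajectory is $y^n=xe^{-t_n}$, so $V^h\le1$. The exact trajectory is $(x+\frac12)e^t-\frac12e^{-t}$, and $x+\frac12\sim-h/8$. Hence $V\ge(\frac18+o(1))he^T$.

**Example 5.4 (The hypotheses of Theorem 4.2 are needed).** For $\dot y=y$, $x=1$ and $f(y)=y$, the peak occurs at $T$, and $\kappa=-Te^T/2<0$.

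For the time-dependent system $\dot y=C(t)=(t-1)(4-t)$, with $x=0$, $T=5$ and $f(y)=y$, the only critical time is $t^*=4<T$. Nevertheless, (3.4) gives $\kappa=\frac12(C(0)-C(4))=-2$.
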